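# Short Proofs for Twisted Block Particle Filters: Exact Preservation and Consistency on Measurable State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The twisted block particle filter of Ning (2026) tilts one offspring in each block and corrects the normalizer for the tilt. We give shorter, self-contained proofs of its two global guarantees. Exact preservation of baseline expectations reduces to one cancellation, once the baseline selects its distinguished child after resampling. Fixed-horizon consistency follows from an induction on polynomial functions of the particle measures, in which sampling and twisting are handled together by counting index tuples. This induction uses no topology, coupling, or change of measure. It also removes the Feller and continuity assumptions and gives mean squared errors of order $1/N$ for all bounded measurable tests.

## 1. Introduction

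A block particle filter (BPF) resamples groups of coordinates separately. It approximates a deterministic blocked recursion, and under mixing assumptions its local error is bounded uniformly in the dimension (Rebeschini & van Handel, 2015). A twisted particle filter samples one particle from a tilted law and compensates with an importance weight (Whiteley & Lee, 2014; Ala-Luhtala et al., 2016).

Ning (2026) combined these ideas in the twisted block particle filter (TBPF) and proved two theorems about the algorithm as a whole. Theorem 1 of that paper says that the correction restores BPF expectations exactly at every particle count. Theorem 5 says that the filter and its corrected normalizer are consistent. The first is proved by averaging out the distinguished label, reattaching resampling marks by disintegration, and inverting a path density. The second combines the first with a second-moment estimate and a five-step weak-convergence argument.

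This leads us to ask: *how much of that machinery do the two guarantees require?* Either may be regarded as the main theorem, so we prove both, using no result of Ning (2026).

- **An explicit baseline.** We run BPF and then select a child in each block with probability proportional to its guide value. The corrected TBPF probabilities equal these probabilities term by term.

- **Consistency by counting.** Prediction and blocking preserve polynomial functions of a measure, and weighting does so up to a squared error. One counting bound then covers initialization, propagation, resampling, and the twist.

- **A direct treatment of the normalizer.** Under the guide-range condition, the corrected normalizer is a finite product of bounded convergent factors. Its convergence therefore does not depend on the change-of-measure theorem.

The ingredients have classical antecedents, which are credited in Appendix A.

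## 2. Model and Exact Preservation

### 2.1 The block filter

Let $\mathcal X=\prod_{v\in V}\mathcal X^v$ be a finite product of measurable spaces, and let $\mathcal K$ partition $V$ into $m$ blocks. A superscript $K$ denotes the restriction of a state, or the marginal of a measure, to block $K$. Fix a horizon $T$, an initial law $\pi_0$, Markov kernels $f_t$ on $\mathcal X$, and likelihoods
$$
g_t(x)=\prod_{K\in\mathcal K}g_t^K(x^K),
$$
whose factors are measurable with values in $(0,\infty)$. Ning (2026) also assumes that $f_t$ factorizes over sites and $\pi_0$ over blocks. We need neither assumption.

Write $\mu(u)=\int u\,d\mu$. Prediction, blocking, and weighting are the maps
$$
P_t\mu=\mu f_t,\qquad B\mu=\bigotimes_K\mu^K,\qquad C_t\mu=\frac{g_t\mu}{\mu(g_t)},
$$
the last being defined when $\mu(g_t)<\infty$. The blocked recursion is $\widetilde\pi_t=C_tBP_t\widetilde\pi_{t-1}$, with $\widetilde\pi_0=\pi_0$.

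BPF starts from independent particles $X_0^1,\dots,X_0^N$ with law $\pi_0$. At time $t$ it draws a pool of conditionally independent proposals $Z_t^i\sim f_t(X_{t-1}^i,\cdot)$ and computes
$$
a_t^K=\frac1N\sum_i g_t^K(Z_t^{i,K}),\qquad w_t^{i,K}=\frac{g_t^K(Z_t^{i,K})}{Na_t^K}.
$$
It then draws independent ancestors $A_t^{j,K}$ with probabilities $(w_t^{i,K})_{i\le N}$ and sets $X_t^{j,K}=Z_t^{A_t^{j,K},K}$. Its outputs are
$$
\widehat\pi_t=\bigotimes_K\sum_iw_t^{i,K}\delta_{Z_t^{i,K}},\qquad
\eta_t^N=\frac1N\sum_j\delta_{X_t^j},\qquad
\widehat Z_T^B=\prod_{t,K}a_t^K.
$$

### 2.2 Selecting the distinguished child first or last

After generating the pool, TBPF draws a guide record $\Xi_t$ from a kernel that may depend on the pool and the entire past. The record specifies guides $\psi_t^K$ whose values on the pool lie in $(0,\infty)$. Let $\mathcal G_t$ be the information available at this point, and put
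$$
c_t^K=\sum_iw_t^{i,K}\psi_t^K(Z_t^{i,K}),\qquad H_t^K=\frac1N\sum_j\psi_t^K(X_t^{j,K}).
$$

Consider two rules for drawing the labels $(J_t^K,A_t^{1:N,K})$. Each is applied independently across blocks given $\mathcal G_t$.

- **Twisted rule.** Draw $J_t^K$ uniformly from $\{1,\dots,N\}$. Then draw the ancestors independently, using probabilities $w_t^{i,K}\psi_t^K(Z_t^{i,K})/c_t^K$ for child $J_t^K$ and $w_t^{i,K}$ for the others.
- **Baseline rule.** Draw all ancestors as BPF does. Then set $J_t^K=j$ with probability $\psi_t^K(X_t^{j,K})/(NH_t^K)$.

Any further resampling marks $M_t$ are drawn from a kernel given the past and the labels. This loses no generality, because conditioning on finitely many label values is elementary.

The complete history consists of $X_0$ and the variables $(Z_t,\Xi_t,J_t,A_t,X_t,M_t)_{t\le T}$. Let $\mathbb P_{TB}$ and $\mathbb P_B$ be its laws under the two rules, with all other kernels shared. TBPF is the process with law $\mathbb P_{TB}$. It returns $\widehat\pi_t$, $\eta_t^N$, and
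$$
\widehat Z_T^{TB}=D_T\prod_{t,K}a_t^K,\qquad D_T=\prod_{t,K}\frac{c_t^K}{H_t^K}.
$$

The *augmented history* of Ning (2026) omits the labels, except that any labels needed later are kept in $M_t$. The *baseline extension* defined there draws BPF offspring and then attaches $M_t$ using its TBPF conditional law given the past and the offspring.

**Theorem 1 (Exact preservation).** *For every $N\ge1$ and all positive finite guides,*
$$
D_T=\frac{d\mathbb P_B}{d\mathbb P_{TB}},\qquad \mathbb E_{TB}[D_TF]=\mathbb E_B[F] \tag{1}
$$
*for every measurable history functional $F$ with $F\ge0$ or $\mathbb E_B|F|<\infty$. Under $\mathbb P_B$ the particle arrays have the BPF law, and $\mathbb E_{TB}\widehat Z_T^{TB}=\mathbb E_B\widehat Z_T^B$. These statements also hold on the augmented history, where $\mathbb P_B$ induces the baseline extension.*

This contains Theorems 1 and B.2 of Ning (2026). Appendix B gives the proof.

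## 3. Consistency and Error Rates

Fix the model, the partition, and $T$, and let $N\to\infty$. The guides may depend on $N$.

**Theorem 2 (Fixed-horizon consistency with rates).** *Suppose that every $g_t^K$ is bounded. Let $1\le t\le T$, and let $\mu_N$ be either $\eta_t^N$ or $\widehat\pi_t$. For all positive finite guides and every bounded measurable $u:\mathcal X\to\mathbb R$,*
$$
\mathbb E_{TB}\,\mu_N(u)-\widetilde\pi_t(u)=O(N^{-1}),\qquad
\mathbb E_{TB}|\mu_N(u)-\widetilde\pi_t(u)|^2=O(N^{-1}). \tag{2}
$$
*In particular, if the component spaces are Polish, then $\mu_N\to\widetilde\pi_t$ weakly in probability.*

*Suppose also that a deterministic $\rho<\infty$ satisfies*
$$
\max_i\psi_t^K(Z_t^{i,K})\le\rho\,\min_i\psi_t^K(Z_t^{i,K})\quad\text{almost surely, for all }N,t,K. \tag{3}
$$
*Then, with $Z_T^{\mathrm{block}}=\prod_{t,K}(P_t\widetilde\pi_{t-1})^K(g_t^K)$,*
$$
\mathbb E_{TB}|D_T-1|^2=O(N^{-1}),\qquad
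\mathbb E_{TB}|\widehat Z_T^{TB}-Z_T^{\mathrm{block}}|^2=O(N^{-1}). \tag{4}
$$

This contains Theorems 5 and D.1 of Ning (2026), whose range bounds $\rho_t^K$ give (3) with $\rho=\max_{t,K}\rho_t^K$. Those theorems also assume Feller kernels and continuous likelihoods, and they give convergence for continuous tests without a rate. Appendix C gives the proof, which is independent of Theorem 1.

## 4. Discussion

The original proof of exact preservation is already elementary, so the gain there is modest. The explicit baseline removes the mixture calculation and the inversion of the path density, and it exists without any disintegration theorem.

The gain for consistency is larger, as the following comparison shows.

| Ingredient in the original proof | Replacement |
|---|---|
| Countable determining family, Feller property, weak continuity of products | Polynomials composed with $P_t$ or $B$ are polynomials |
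| Three separate sampling variance bounds and a replacement coupling | The counting bound (9) |
| Truncation of the random denominator | The identity (8) |
| Change of measure and a second-moment recursion over blocks and times | The one-factor bound (10) |

Our constants may grow rapidly with the horizon and the dimension. We do not revisit the local moment and guide-improvement results of Ning (2026), or the explicit constant in Proposition 3 of that paper. None of them is needed for the two theorems above.

## Guide to the appendices

- Appendix A: Context and related literature
- Appendix B: Proof of exact preservation
- Appendix C: Proof of fixed-horizon consistency

## A. Context and related literature

### A.1 Twisting and size-biased sampling

Whiteley & Lee (2014) sample a twisted particle system by modifying one uniformly selected particle. Ala-Luhtala et al. (2016, Theorem 1) extend the construction and its unbiasedness to other resampling schemes.

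The underlying size-biasing principle is older. It appears in the survey design of Midzuno (1951) and in the spine construction of Lyons et al. (1995). Our identity (5) is the one-step form of the extended-target calculation of Andrieu et al. (2010), and we claim no novelty for the identity itself.

### A.2 Polynomial functions of empirical measures

Testing against polynomials and discarding repeated indices is a standard method in propagation of chaos (Grünbaum, 1971; Mischler et al., 2011). The closest filtering work is Del Moral et al. (2009), who expand tensor moments of particle measures in powers of $1/N$ and split ratios into a polynomial and a remainder. Their systems have no blocking or twisting, and their potentials are bounded away from zero. Identity (8) is the familiar second-order expansion of a ratio.

Kuntz et al. (2021) prove $L^p$ and bias bounds for algorithms that take products of independently generated particle populations. In BPF the block marginals come from one population and are generally dependent. Rebeschini & van Handel (2015) obtain local BPF bounds that are uniform in time and dimension, under density and mixing assumptions.

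### A.3 Relationship of this note to earlier work

The algorithm, its exact preservation property, and its consistency are due to Ning (2026). The contribution here is to use the classical devices above to shorten the proofs. The main observation is that the polynomial method absorbs both new features of TBPF: blocking only raises the degree, and twisting only adds at most $m$ exceptional indices.

## B. Proof of exact preservation

**Proof of Theorem 1.**

**Step 1. Cancellation.** Fix $t$ and $K$, condition on $\mathcal G_t$, and abbreviate $w_i=w_t^{i,K}$, $s_i=\psi_t^K(Z_t^{i,K})$, and $c=c_t^K$. For a distinguished label $j$ and ancestors $i_1,\dots,i_N$,
$$
\underbrace{\frac{Nc}{\sum_l s_{i_l}}}_{c_t^K/H_t^K}\;\cdot\;
\underbrace{\frac1N\,\frac{s_{i_j}}{c}\prod_l w_{i_l}}_{\text{twisted probability}}
\;=\;
\underbrace{\Big(\prod_l w_{i_l}\Big)\frac{s_{i_j}}{\sum_l s_{i_l}}}_{\text{baseline probability}}. \tag{5}
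$$

For $F\ge0$, write $\mathbb E_{TB}[D_TF]$ as an iterated integral in the order of simulation. By (5), each factor of $D_T$ turns the corresponding twisted label probability into the baseline one. All other kernels are shared, so the integral equals $\mathbb E_B[F]$. Taking indicators identifies the density, and taking positive and negative parts gives the integrable case. This proves (1).

Under $\mathbb P_B$, proposals and ancestors are drawn by the BPF kernels, whatever the earlier guides, labels, and marks. The particle arrays therefore have the BPF law. The choice $F=\prod_{t,K}a_t^K$ gives the normalizer identity.

**Step 2. Agreement with the original formulation.** Given the augmented history through $\Xi_t$, write the TBPF law of $(X_t,M_t)$ as $\widetilde R_t(dx)\widetilde K_t(x,dy)$, where $\widetilde K_t$ is the mark kernel that defines the baseline extension. The factor $\Delta_t=\prod_Kc_t^K/H_t^K$ depends on the current labels only through $X_t$. Hence, by (5), the corresponding law under $\mathbb P_B$ is
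$$
\Delta_t(x)\widetilde R_t(dx)\,\widetilde K_t(x,dy).
$$
Its first marginal is the BPF offspring law by construction, and its mark kernel is $\widetilde K_t$. This is the baseline extension. Finally, $D_T$ is a function of the augmented history, so (1) restricts to that history. ∎

## C. Proof of fixed-horizon consistency

**Polynomials.** Throughout this appendix, $\mathbb E=\mathbb E_{TB}$ and the likelihoods are bounded. A *polynomial* is a function of a probability measure $\lambda$ on $\mathcal X$ of the form
$$
p(\lambda)=\lambda^{\otimes k}(u),\qquad k\ge1,\quad u:\mathcal X^k\to\mathbb R\text{ bounded and measurable}.
$$
Constants are polynomials. So are sums and products of polynomials, as the integrands $u\otimes1+1\otimes v$ and $u\otimes v$ show.

For random probability measures $\mu_N$ and a deterministic probability measure $\mu$, write $\mu_N\approx\mu$ if
$$
\mathbb E\,p(\mu_N)=p(\mu)+O(N^{-1})\quad\text{for every polynomial }p. \tag{6}
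$$
The constant may depend on $p$. Applying (6) to the polynomial $(p-p(\mu))^2$ gives
$$
\mathbb E|p(\mu_N)-p(\mu)|^2=O(N^{-1}). \tag{7}
$$

**Lemma C.1 (Closure under the filtering operations).** *Suppose that $\mu_N\approx\mu$.*

*(a) $P_t\mu_N\approx P_t\mu$ and $B\mu_N\approx B\mu$.*

*(b) $C_t\mu_N\approx C_t\mu$.*

*(c) For each $N$, let $Y^1,\dots,Y^N$ be random states. Let $\mathcal F$ be a sigma-field that determines $\mu_N$ and a set $S$ of at most $m$ indices. If the $Y^i$ with $i\notin S$ are conditionally i.i.d. with law $\mu_N$ given $\mathcal F$, then $N^{-1}\sum_i\delta_{Y^i}\approx\mu$.*

**Proof.** Fix a polynomial $p(\lambda)=\lambda^{\otimes k}(u)$.

(a) It suffices to show that $p\circ P_t$ and $p\circ B$ are polynomials. For the first, $p(P_t\lambda)=\lambda^{\otimes k}(f_t^{\otimes k}u)$. For the second, let $\theta:\mathcal X^m\to\mathcal X$ assemble a state by taking its $r$th block from the $r$th argument. Then $B\lambda$ is the image of $\lambda^{\otimes m}$ under $\theta$, so
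$$
p(B\lambda)=\lambda^{\otimes km}\big(u\circ(\theta\times\cdots\times\theta)\big).
$$

(b) Put $U(\lambda)=p(C_t\lambda)$ and $W(\lambda)=\lambda(g_t)^k/\mu(g_t)^k$, noting that $\mu(g_t)>0$. Both $W$ and
$$
(UW)(\lambda)=\lambda^{\otimes k}(g_t^{\otimes k}u)/\mu(g_t)^k
$$
are polynomials. Moreover, $W(\mu)=1$ and $|U|\le\|u\|_\infty$. Now write
$$
U=UW(2-W)+U(1-W)^2. \tag{8}
$$
The first term is a polynomial whose value at $\mu$ is $U(\mu)$. By (6), its expectation at $\mu_N$ is $U(\mu)+O(N^{-1})$. The second term is at most $\|u\|_\infty(1-W)^2$ in absolute value, so its expectation at $\mu_N$ is $O(N^{-1})$ by (7).

(c) Let $\lambda_N=N^{-1}\sum_i\delta_{Y^i}$. Then $p(\lambda_N)$ is the average of $u(Y^{i_1},\dots,Y^{i_k})$ over all $N^k$ index tuples. A tuple of distinct indices outside $S$ has conditional mean $p(\mu_N)$. The remaining tuples form a fraction at most $(k^2+km)/N$ of the total. Thus
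$$
\big|\mathbb E[p(\lambda_N)\mid\mathcal F]-p(\mu_N)\big|\le\frac{2\|u\|_\infty(k^2+km)}N. \tag{9}
$$
Take expectations and use (6). ∎

**Proof of Theorem 2.** Step 1 treats the filtering measures, and Step 2 treats the normalizer.

**Step 1. Filtering measures.** Set $\widehat\pi_0=\pi_0$ and $q_t^N=N^{-1}\sum_i\delta_{Z_t^i}$. Since $g_t$ factorizes over blocks, $\widehat\pi_t=C_tBq_t^N$ for $t\ge1$.

Condition on $\mathcal G_t$ and the distinguished labels, and let $S=\{J_t^K:K\in\mathcal K\}$. By the twisted rule, the particles $X_t^i$ with $i\notin S$ are i.i.d. with law $\widehat\pi_t$. For $t<T$, their propagated versions $Z_{t+1}^i$ are therefore i.i.d. with law $P_{t+1}\widehat\pi_t$ under the same conditioning. Both statements hold at $t=0$ with $S=\varnothing$ and no conditioning.

Suppose that $\widehat\pi_t\approx\widetilde\pi_t$, which is trivial at $t=0$. Lemma C.1(c) gives $\eta_t^N\approx\widetilde\pi_t$. For $t<T$, parts (a) and (c), followed by parts (a) and (b), give
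$$
q_{t+1}^N\approx P_{t+1}\widetilde\pi_t,\qquad
\widehat\pi_{t+1}=C_{t+1}Bq_{t+1}^N\approx\widetilde\pi_{t+1}.
$$
By induction these relations hold up to time $T$. Equations (6) and (7) with $p(\lambda)=\lambda(u)$ now give (2).

On a Polish space, every weak neighborhood of $\widetilde\pi_t$ contains, by definition, a set
$$
\{\lambda:|\lambda(u_r)-\widetilde\pi_t(u_r)|<\varepsilon\text{ for }r=1,\dots,n\}
$$
with each $u_r$ bounded and continuous. By (2), Markov's inequality, and a union bound, $\mu_N$ lies in this set with probability tending to one.

**Step 2. Correction and normalizer.** Assume (3), and fix $t$ and $K$. Dividing $\psi_t^K$ by its minimum on the pool changes neither the label probabilities nor $c_t^K/H_t^K$. We may therefore suppose that its pool values, and hence $c_t^K$ and $H_t^K$, lie in $[1,\rho]$.

Put $\xi_j=\psi_t^K(X_t^{j,K})-c_t^K$, so that $|\xi_j|\le\rho-1$. Given $\mathcal G_t$ and $J_t^K$, these variables are independent, and those with $j\ne J_t^K$ have mean zero. Of two distinct indices at least one differs from $J_t^K$, so $\mathbb E[\xi_j\xi_l]=0$ for $j\ne l$. Since $H_t^K\ge1$,
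$$
\mathbb E\Big|\frac{c_t^K}{H_t^K}-1\Big|^2\le\mathbb E|H_t^K-c_t^K|^2=\frac1{N^2}\sum_j\mathbb E\,\xi_j^2\le\frac{(\rho-1)^2}N. \tag{10}
$$
Also $a_t^K=(q_t^N)^K(g_t^K)$, so Step 1 and (7) give
$$
\mathbb E\big|a_t^K-(P_t\widetilde\pi_{t-1})^K(g_t^K)\big|^2=O(N^{-1}).
$$

Thus every factor of $D_T$ and of $\widehat Z_T^{TB}$ is within $O(N^{-1/2})$ of its limit in $L^2$. The factors and their limits lie in $[0,L]$, where $L=\max\{\rho,\max_{t,K}\|g_t^K\|_\infty\}$. For numbers in this interval, telescoping gives
$$
\Big|\prod_{r=1}^nx_r-\prod_{r=1}^ny_r\Big|\le L^{n-1}\sum_{r=1}^n|x_r-y_r|.
$$
Taking $L^2$ norms, with $n=mT$ for $D_T$ and $n=2mT$ for $\widehat Z_T^{TB}$, proves (4). ∎
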